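\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Csp}{CSP}
\newcommand{\disj}{\mathrel{||}}
\newcommand{\EI}{\mathcal{EI}}
\newcommand{\DrJ}{\mathcal{DJ}}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathfrak A}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\OIT}{\mathrm{1IN3}}
\newcommand{\Cr}{\mathrm{Cr}}

\title{A Lower Bound for Recognizing Tractable Set Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set constraint language consists of relations between sets, each defined by a Boolean combination of equations between set terms. Bodirsky and Hils extended the tractable language of Drakengren and Jonsson to a maximal tractable language $\EI$ with decidable membership. We prove limits on completing this result to a classification. Unless $\mathrm P=\mathrm{NP}$, it is 2EXPTIME-hard to decide whether a finite set constraint language, given by quantifier-free formulas, has a polynomial-time constraint satisfaction problem. This bound holds, and is optimal, for languages that contain four fixed relations of Drakengren and Jonsson. The proof uses a new family of maximal tractable extensions of their language. The family has continuum many members, and triply exponentially many in $k$ differ already in arity at most $k$. In contrast, once $x\cap y\subseteq z$ and a constant for the full set are added, every extension is contained in $\EI$ or has an NP-hard finite sublanguage.
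\end{abstract}

\section{Introduction}

In a \emph{constraint satisfaction problem} one has to decide whether finitely many variables can be given values that meet a list of constraints. In a \emph{set constraint satisfaction problem} the values are subsets of $\mathbb N$, and the constraints are quantifier-free formulas about intersection, union and complement. Fixing the relations that may be used in constraints gives a \emph{set constraint language} $\Gamma$ and a problem $\Csp(\Gamma)$. One would like to know for which $\Gamma$ this problem is in P.

Drakengren and Jonsson~\cite{DJ} gave a polynomial-time algorithm for the language, here called $\DrJ$, that consists of $\neq$ and the relations defined by
\[
x_1\neq y_1\vee\dots\vee x_k\neq y_k\vee x_0\subseteq y_0
\quad\text{or}\quad
x_1\neq y_1\vee\dots\vee x_k\neq y_k\vee x_0\disj y_0 .
\]
Here $k\geq0$, variables may repeat, and $\disj$ is disjointness. Bodirsky and Hils~\cite{BH} enlarged $\DrJ$ to a language $\EI$, the relations preserved by one binary operation $ei$. They showed that its finite sublanguages can be solved in quadratic time, and that it is \emph{maximal}: any further relation causes NP-hardness. They also observed that membership in $\EI$ is decidable.

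The obvious way to improve this result is to list the remaining maximal tractable languages, and so obtain a test for tractability. In related settings such lists are short. Six classes suffice for Boolean constraints~\cite{Sch}, two for equality constraints~\cite{BK08}, and nine for temporal constraints~\cite{BK10}. We show that set constraints behave very differently, even above $\DrJ$.

\paragraph{Contributions and Outline.}
Let $\B$ be the sublanguage of $\DrJ$ formed by $\subseteq$, $\disj$, $\neq$, and $x\neq y\vee u\neq v\vee s\subseteq t$. The \emph{meta-problem} asks whether $\Csp(\Gamma)$ is in P, for a finite $\Gamma$ given by arbitrary quantifier-free formulas. Our main result is that, unless $\mathrm P=\mathrm{NP}$, the meta-problem for languages containing $\B$ is 2EXPTIME-complete. The lower bound is proved in Section~\ref{sect:hard}, and the upper bound in Section~\ref{sect:alg}. In particular, unless $\mathrm P=\mathrm{NP}$, no criterion that characterizes the tractable set constraint languages can be checked in exponential time.

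The lower bound rests on a new family of languages whose finite sublanguages can be solved in quadratic time (Section~\ref{sect:crown}). In Section~\ref{sect:max} we show that they are all maximal, and deduce the following.
\begin{itemize}
\item $\DrJ$ has $2^{\aleph_0}$ maximal tractable extensions.
\item Among them are $2^{2^{\Omega(2^k/\sqrt k)}}$ whose relations of arity at most $k$ have pairwise NP-hard unions. For comparison, there are at most $2^{2^{2^k}}$ relations of arity $k$.
\item Unless $\mathrm P=\mathrm{NP}$, some decidable tractable extension of $\DrJ$ has no decidable maximal tractable extension.
\end{itemize}
These languages need no new algorithm, since they reduce to the Horn-Horn constraints of~\cite{BH}. What is hard is to see whether such a reduction exists.

All our languages contain $x=\mathbb N$. One more relation removes the phenomenon: a language that contains $\B$, $x=\mathbb N$ and $x\cap y\subseteq z$ is contained in $\EI$ or NP-hard, and containment in $\EI$ can be tested in polynomial space (Theorem~\ref{thm:unique}).

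\subsection*{Related Literature}

\paragraph{Meta-Problems.}
For explicitly listed relations over finite domains, the tractability criterion of Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk} is NP-complete, by a theorem of Chen and Larose~\cite{CL}. Containment for the logics MMSNP and GMSNP is 2NEXPTIME-complete~\cite{BL,BPR}. There the input also describes the underlying infinite structure, whereas ours is fixed. For set constraints we know of no earlier lower bound for the meta-problem beyond those inherited from propositional logic, and of no published maximal tractable extension of $\DrJ$ other than $\EI$.

\paragraph{Constraint Databases.}
Doubly exponential complexity is known to arise when Datalog programs with Boolean constraints are evaluated~\cite{Rev}. Our simulation of a machine is in that spirit. The additional difficulty here is to make \emph{all} instances easy when the machine rejects.

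\paragraph{Borrowed Techniques.}
Our operations $e_W$ are modeled on the operation $e$ of~\cite{BH}. Guarding a hard constraint by a condition that fails on the image of such an operation is suggested by Example~6 in Section~5 of the arXiv version of that article. The upper bound uses standard consistency arguments~\cite{JCC} and the idea of running a consistency algorithm on the instance that describes polymorphisms; see Lemma~3.8 in~\cite{CL}, attributed there to Barto, Kozik and Mar\'oti.

\section{Constraint Satisfaction Problems}

An \emph{instance} of $\Csp(\Gamma)$ is a conjunction of constraints $R(x_1,\dots,x_n)$ with $R\in\Gamma$. A relation is \emph{pp definable} from $\Gamma$ if it is defined by an existentially quantified conjunction of such constraints and equalities. Adding a pp definable relation to a finite language changes its CSP only up to polynomial-time equivalence.

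A possibly infinite language is \emph{tractable} if all its finite sublanguages have CSPs in P. It is \emph{NP-hard} if one of them has an NP-hard CSP. A tractable set constraint language is \emph{maximal tractable} if every set constraint language that properly contains it is NP-hard.

A Boolean relation is \emph{Horn} if it is defined by clauses with at most one positive literal. Equivalently, it is closed under coordinatewise conjunction. It is \emph{bijunctive} if it is defined by clauses with at most two literals.

\begin{thm}[\cite{Sch}]\label{thm:schaefer}
Positive 1-in-3-SAT is NP-complete. So is the CSP of every finite Boolean language that contains both constants, unless its relations are all Horn, all dual Horn, all bijunctive, or all affine.
\end{thm}

\section{Set Constraint Languages}

As in~\cite{BH}, we write $\sqcap,\sqcup,\sqsubseteq,\zero,\one$ for intersection, union, inclusion, $\emptyset$ and $\mathbb N$ when we speak about values of variables. A \emph{set constraint language} is a set of relations with quantifier-free definitions in the Boolean algebra $\mathcal P(\mathbb N)$. An NP-hard example is the relation $\OIT(y_1,y_2,y_3)$, which says that one argument is $\one$ and the other two are $\zero$.

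A \emph{Horn-Horn clause} is a disjunction of formulas $t\neq\one$ and at most one formula $t=\one$, where the terms are in conjunctive normal form and the term in the equation is a Horn formula.

\begin{thm}[\cite{MO,BH}]\label{thm:known}
The CSP of every finite set constraint language is in NP. Satisfiability of a set of Horn-Horn clauses can be decided in quadratic time.
\end{thm}

We work with Venn diagrams. Let $a=(a_i)_{i\in I}$ be a finite tuple of subsets of $\mathbb N$. The \emph{cell} of a point $m\in\mathbb N$ is $\{i\mid m\in a_i\}$, and $D(a)$ is the set of all cells that occur. A \emph{diagram} on $I$ is any non-empty set of subsets of $I$; we also view it as a Boolean relation. For a diagram $S$ on $I$ and $h\colon J\to I$ put
\[ S^h=\{h^{-1}(p)\mid p\in S\}. \]
Then $D(a)^h$ is the diagram of $(a_{h(j)})_{j\in J}$. If $h$ is an inclusion map we write $S|_J$.

The truth of a quantifier-free formula in $a$ depends only on $D(a)$, and each diagram is described by such a formula. We therefore identify an $n$-ary relation with a set of diagrams on $[n]=\{1,\dots,n\}$. A constraint on variables from $V$ is then a pair of a relation $R$ and a map $h\colon[n]\to V$. A \emph{solution} of an instance is a diagram $S$ on $V$ with $S^h\in R$ for all its constraints.

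Let $\A$ be the countable atomless Boolean algebra of periodic subsets of $\mathbb N$.

\begin{fact}\label{fact:ext}
Let $a\in\A^I$, and let $T$ be a diagram on a finite set $J\supseteq I$ with $T|_I=D(a)$. Then $a$ extends to a tuple from $\A$ with diagram $T$.
\end{fact}
\begin{proof}
For each $p\in D(a)$, split the set of points with cell $p$ into non-empty periodic parts, one for each $q\in T$ with $q\cap I=p$.
\end{proof}

In particular every diagram occurs in $\A$. From now on variables range over $\A$, which changes no CSP. By Fact~\ref{fact:ext}, the pp definable relations are exactly the sets $\{S^h\mid S\text{ solves }\Phi\}$, where $\Phi$ is an instance and $h$ is a map into its variables.

\section{Crown Set Constraints}\label{sect:crown}

\begin{defn}
A tuple $b=(b_1,\dots,b_k)$ with $k\geq3$ is a \emph{crown} if the $b_j$ cover $\mathbb N$ and have no common point, but any $k-1$ of them have a common point. Equivalently, $D(b)$ contains all sets of size $k-1$, but neither $\emptyset$ nor $[k]$; we then call $D(b)$ a crown as well. A family of sets \emph{lies above} $b$ if each of its members includes some $b_j$.
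\end{defn}

\begin{lem}\label{lem:above}
Let $b$ be a crown of length $k$. Suppose that $a_1,\dots,a_l$ have no common point, and that $f\colon[l]\to[k]$ satisfies $b_{f(i)}\sqsubseteq a_i$ for all $i$. Then $f$ is onto. If $l=k$, then $a$ is a crown, and $f(p)$ includes a cell of $b$ for every cell $p$ of $a$.
\end{lem}
\begin{proof}
If $f$ missed $j$, a common point of the sets other than $b_j$ would lie in all $a_i$. If $l=k$, then $f$ is bijective, so the $a_i$ cover $\mathbb N$ and any $k-1$ of them meet. If a point has cell $p$ in $a$, its cell in $b$ is included in $f(p)$.
\end{proof}

The following operation gives a common point to the crowns of our choice.

\begin{defn}
Let $W$ be a set of crown diagrams. A finite non-empty family $F\subseteq\A$ is \emph{admissible} if it has a common point, or lies above a crown whose diagram is in $W$. For $x\in\A$ let
\[ e_W(x)=\{F\mid F\text{ is admissible and } c\sqsubseteq x\text{ for some }c\in F\}. \]
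We enumerate the admissible families, so that $e_W(x)$ becomes a subset of $\mathbb N$.
\end{defn}

Note that if $F$ is admissible, so is every finite non-empty family each of whose members includes a member of $F$.

\begin{lem}\label{lem:cells}
Let $a\in\A^I$. A set $p\subseteq I$ is a cell of $(e_W(a_i))_{i\in I}$ if and only if
\begin{enumerate}
\item[(i)] $i\in p$ whenever $a_i=\one$;
\item[(ii)] $j\in p$ whenever $i\in p$ and $a_i\sqsubseteq a_j$; and
\item[(iii)] $\{\one\}\cup\{a_i\mid i\in p\}$ is admissible.
\end{enumerate}
\end{lem}
\begin{proof}
The cell of $F$ is $\{i\mid c\sqsubseteq a_i\text{ for some }c\in F\}$, which has all three properties. Conversely, the family in (iii) has cell $p$ by (i) and (ii).
\end{proof}

By Fact~\ref{fact:ext} these conditions depend only on $S=D(a)$. We write $\rho_W(S)$ for the resulting diagram, and $\rho$ for $\rho_\emptyset$. Every cell of $S$ satisfies the conditions, and $e_W$ acts coordinatewise. Hence
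\[ S\subseteq\rho_W(S)\qquad\text{and}\qquad\rho_W(S^h)=\rho_W(S)^h . \]

The \emph{basic statements} are $x_i=\one$, $x_i\sqsubseteq x_j$, and $\bigsqcap_{i\in q}x_i=\zero$ for $q\neq\emptyset$. Each says that all cells satisfy a certain Horn clause. By Lemma~\ref{lem:cells}, $\rho(S)$ consists of all cells allowed by the basic statements true in $S$. So $S$ and $\rho(S)$ satisfy the same basic statements.

Call $S$ \emph{flat} if $\rho(S)=S$. Equivalently, $S$ consists of all cells allowed by some set of basic statements. (As Boolean relations, these are known as IHSB$-$ relations.) If $S$ is flat, so is $S^h$. A flat diagram is determined by the basic statements it satisfies. The flat diagram
\[ S\vee T:=\rho(S\cup T) \]
satisfies exactly the basic statements true in both $S$ and $T$. Thus $\vee$ is a semilattice operation on flat diagrams, and it commutes with the maps $S\mapsto S^h$.

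\begin{lem}\label{lem:rho}
The following hold for every $W$ and every diagram $S$.
\begin{enumerate}
\item[(a)] $\rho_W(S)$ is flat. It satisfies the same statements $x_i=\one$, $x_i\sqsubseteq x_j$ and $x_i\disj x_j$ as $S$.
\item[(b)] If $S$ is flat, then $\rho_W(S)=S$, and $S$ is not a crown.
\item[(c)] Suppose that $S$ and all members of $W$ are diagrams on $[k]$, and that $S$ is not a crown. Then $[k]\in\rho_W(S)$ if and only if $[k]\in S$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S=D(a)$.

(a) Condition (iii) is inherited by subsets of $p$. So (i)--(iii) describe the cells allowed by a set of basic statements, and $\rho_W(S)$ is flat. Basic statements pass from $\rho_W(S)$ to its subset $S$. The three listed kinds pass back by (i), by (ii), and because any two members of an admissible family meet. The last point uses that crowns have length at least three.

(b) The set $\{i\mid a_i=\one\}$ belongs to $\rho(S)=S$. So some point $m$ lies in no $a_i\neq\one$. A crown covers $\mathbb N$ and has no entry $\one$, so $a$ is not a crown. Now suppose that the family in (iii) lies above a crown $b$, and choose $j$ with $m\in b_j$. No member of the family except $\one$ includes $b_j$. Hence a common point of the other entries of $b$ is common to the family. This shows $\rho_W(S)=\rho(S)$.

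(c) If $[k]\in\rho_W(S)\setminus S$, then $a$ has no common point and lies above a crown of length $k$. By Lemma~\ref{lem:above}, $a$ is a crown.
\end{proof}

\begin{defn}
The language $\Lambda_W$ consists of all relations $R$ such that
\begin{enumerate}
\item[(C1)] $\rho_W(S)\in R$ for all $S\in R$, and
\item[(C2)] $S\vee T\in R$ for all flat $S,T\in R$.
\end{enumerate}
\end{defn}

A relation that contains all flat diagrams of its arity belongs to every $\Lambda_W$.

\begin{prop}\label{prop:tract}
$\Lambda_W$ contains $\DrJ$ and $x=\one$. The CSP of each finite sublanguage of $\Lambda_W$ can be solved in quadratic time.
\end{prop}
\begin{proof}
Write $x\neq y$ as $\neg(x\sqsubseteq y)\vee\neg(y\sqsubseteq x)$. The named relations then become propositional Horn formulas in the statements of Lemma~\ref{lem:rho}(a). This gives (C1) and (C2).

Let $R\in\Lambda_W$. By (C2), the sets of basic statements true in the flat members of $R$ are closed under intersection. So they are the models of a propositional Horn formula $\phi_R$ whose atoms are basic statements. This formula is a conjunction of Horn-Horn clauses, and it agrees with $R$ on flat diagrams.

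Given an instance $\Phi$, replace each $R$ by $\phi_R$ to obtain $\Psi$. If $S$ solves $\Phi$, then $\rho_W(S)$ is a flat solution of $\Phi$ by (C1), and hence solves $\Psi$. If $S$ solves $\Psi$, then $\rho(S)$ is a flat solution of $\Psi$, and hence solves $\Phi$. Now apply Theorem~\ref{thm:known}.
\end{proof}

\section{Maximality}\label{sect:max}

For a diagram $S$ that is not flat, define $Q_S(\x,\y)$ by ``$D(\x)\neq S$ or $\OIT(\y)$''. This relation contains all flat diagrams, so it belongs to every $\Lambda_W$. Together with the relation $\{S\}$ it pp defines $\OIT$.

\begin{prop}\label{prop:max}
Every $\Lambda_W$ is maximal tractable.
\end{prop}
\begin{proof}
Let $R\notin\Lambda_W$. Suppose first that $S\in R$ and $\rho_W(S)\notin R$. By Lemma~\ref{lem:rho}, $S$ is not flat and the relation $\{S,\rho_W(S)\}$ is in $\Lambda_W$. Its intersection with $R$ is $\{S\}$. So $\Lambda_W\cup\{R\}$ pp defines $\OIT$.

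Otherwise there are flat $S,T\in R$ with $J:=S\vee T\notin R$. Then $S,T,J$ are distinct. Let $P$ be the following relation on three blocks of variables: each block has diagram $S$, $T$ or $J$, and either some block has diagram $J$ or exactly one has diagram $S$.

The map $\rho_W$ does not change these block diagrams, so $P$ satisfies (C1). If two members of $P$ have the same block diagrams, their join has them too. If not, their join has a block with diagram $J$. So $P$ satisfies (C2).

We reduce from positive 1-in-3-SAT. Take one block for each Boolean variable, impose $R$ on each block, and impose $P$ for each clause. Since $R$ excludes $J$, the diagrams $S$ and $T$ act as true and false. Diagrams of disjoint blocks can be chosen independently, so the reduction is correct.
\end{proof}

A set $\mathcal C$ of crown diagrams is an \emph{antichain} if no tuple with a diagram from $\mathcal C$ lies above a tuple with a different diagram from $\mathcal C$. For a crown $C$ on $[k]$, define two relations with two diagrams each:
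\[ C^+=\{C,\ \mathcal P([k])\},\qquad C^-=\{C,\ \mathcal P([k])\setminus\{[k]\}\}. \]

\begin{lem}\label{lem:antichain}
Let $\mathcal C$ be an antichain, $W\subseteq\mathcal C$ and $C\in\mathcal C$. Then $C^+\in\Lambda_W$ if and only if $C\in W$, and $C^-\in\Lambda_W$ if and only if $C\notin W$. The language $\{C^+,C^-,Q_C\}$ is NP-hard.
\end{lem}
\begin{proof}
No entry of a crown equals $\one$ or includes another entry. By Lemma~\ref{lem:cells}, $\rho_W(C)$ therefore contains all proper subsets of $[k]$. Since $\mathcal C$ is an antichain, it contains $[k]$ exactly when $C\in W$. The last claim follows from $C^+\cap C^-=\{C\}$.
\end{proof}

\begin{thm}\label{thm:many}
\begin{enumerate}
\item $\DrJ$ has $2^{\aleph_0}$ maximal tractable extensions.
\item For large $k$, there are $2^{2^{\Omega(2^k/\sqrt k)}}$ of them such that the relations of arity at most $k$ in the union of any two form an NP-hard language.
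\item If $\mathrm P\neq\mathrm{NP}$, there is a tractable extension of $\DrJ$ with decidable membership all of whose maximal tractable extensions have undecidable membership.
\end{enumerate}
\end{thm}
\begin{proof}
(1) For $k\geq3$ let $K_k$ consist of the subsets of $[k]$ of size $1$ or $k-1$. By Proposition~\ref{prop:max} and Lemma~\ref{lem:antichain}, it suffices to show that the $K_k$ form an antichain.

Let $D(a)=K_l$, $D(b)=K_k$, and $b_{f(i)}\sqsubseteq a_i$ for all $i$. Then $f$ is onto. Fix $i$ and a point $m$ with cell $\{i\}$ in $a$. As $b$ covers $\mathbb N$, the point $m$ lies in some $b_{f(j)}\sqsubseteq a_j$, and so $j=i$. If $f(i')=f(i)$, then $m\in a_{i'}$, and so $i'=i$. Thus $f$ is bijective and $k=l$.

(2) Let $r=\lfloor k/2\rfloor$ and $M=\binom kr$. For an $r$-uniform hypergraph $G$ on $[k]$ with $\lfloor M/2\rfloor$ edges, let $C_G$ consist of the edges of $G$ and all sets of size $k-1$. This is a crown. If a tuple with diagram $C_G$ lies above one with diagram $C_{G'}$, the bijection of Lemma~\ref{lem:above} maps edges of $G$ to edges of $G'$. It is then an isomorphism. One $G$ from each isomorphism class gives an antichain of size at least
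\[ \frac{2^M}{(M+1)\,k!}=2^{\Omega(2^k/\sqrt k)}. \]
Apply Lemma~\ref{lem:antichain} to its subsets. The relations involved have arity at most $k+3$, and replacing $k$ by $k-3$ does not affect the estimate.

(3) Let $A,B\subseteq\{3,4,\dots\}$ be disjoint recursively enumerable sets that no decidable set separates. Let $\Delta$ consist of $\DrJ$, all $Q_{K_k}$, and the following relations. If $k$ is enumerated into $A$ at step $t$, include $K_k^+$ with $t$ dummy arguments. If $k$ is enumerated into $B$ at step $t$, include $K_k^-$ with $t$ dummy arguments.

The relations of $\Delta$ of a given arity can be computed, so $\Delta$ is decidable. It is tractable because it is contained in $\Lambda_W$ for $W=\{K_k\mid k\in A\}$.

Let $\Lambda\supseteq\Delta$ be maximal tractable. Since $\mathrm P\neq\mathrm{NP}$, it contains every relation that it pp defines. So $K_k^+\in\Lambda$ for $k\in A$. For $k\in B$ we have $K_k^-\in\Lambda$, and hence $K_k^+\notin\Lambda$ by Lemma~\ref{lem:antichain}. Thus $\{k\mid K_k^+\in\Lambda\}$ separates $A$ from $B$.
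\end{proof}

\section{Hardness of the Meta-Problem}\label{sect:hard}

We store configurations of an alternating machine in crowns. If the machine rejects, the crowns of the non-accepting configurations yield a set $W$ such that our language lies in $\Lambda_W$. If it accepts, an accepting computation yields an instance that forces some variables to form a crown, and this activates $\OIT$.

\paragraph{Storing sets of words.}
Let $n\geq3$ and $k=4n+1$. Identify $[k]$ with the vertices of the following tree. Take a path $c_1,\dots,c_{2n}$, attach a new vertex $d_j$ to each $c_j$, and attach one more vertex $d_0$ to $d_1$.

This tree has no non-trivial automorphism. Indeed, $c_1$ and $d_1$ are the only adjacent vertices of degree two, and of these only $d_1$ is adjacent to a leaf. So both are fixed. Then the $c_j$ are fixed one after the other, and so are the leaves.

The \emph{markers} are the edges of the tree and the subsets of $[k]$ of size $k-1$. For $v\in\{0,1\}^n$ put $\hat v=\{d_{2j-v_j}\mid j\in[n]\}$. For $X\subseteq\{0,1\}^n$, let $C(X)$ consist of all markers and all $\hat v$ with $v\in X$. This is a crown.

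\begin{lem}\label{lem:code}
If a tuple with diagram $C(X)$ lies above a tuple with diagram $C(Y)$, then $X\subseteq Y$.
\end{lem}
\begin{proof}
Let $f$ be the bijection of Lemma~\ref{lem:above}. The only cells of $C(Y)$ of size at most two are the edges of the tree. So $f$ maps edges to edges, and is therefore the identity. Hence for $v\in X$ the set $\hat v$ includes a cell of $C(Y)$. It includes no marker, so it includes $\hat u$ for some $u\in Y$. Both sets have size $n$, so $u=v$.
\end{proof}

\paragraph{The machine.}
Let $L$ be in 2EXPTIME. By~\cite{CKS}, $L$ is accepted by an alternating one-tape Turing machine in space $2^s$, where $s$ is polynomial in the length of the input $w$. We take the tape to be circular, with $2^s$ positions.

We describe the machine by finitely many \emph{rules} $\tau=(q,\sigma;\delta_1,\dots,\delta_r)$, where $q$ is a state, $\sigma$ is a symbol, and the $\delta_j$ are transitions. The rule says that a configuration with state $q$ and scanned symbol $\sigma$ is accepting if its successors under $\delta_1,\dots,\delta_r$ are. Accepting states have rules with $r=0$. Existential states have one rule per transition, and universal states have one rule with all applicable transitions. Then $w\in L$ if and only if a finite tree of rule applications shows that the initial configuration $\kappa_0$ is accepting.

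Read words of length $n=2s+O(1)$ as quadruples $\langle q,u,j,\sigma\rangle$, where $u$ and $j$ are tape positions. A configuration $\kappa$ with state $q$, head position $u$ and symbol $\sigma_j$ at position $j$ is represented by
\[ X_\kappa=\{\langle q,u,j,\sigma_j\rangle\mid 0\leq j<2^s\}. \]
If $\delta$ enters state $q'$, writes $\sigma'$ and moves by $d$, define $g_\delta\colon\{0,1\}^n\to\{0,1\}^n$ by
\[
g_\delta\langle q,u,j,\sigma\rangle=
\begin{cases}
\langle q',u+d,j,\sigma'\rangle&\text{if }j=u,\\
\langle q',u+d,j,\sigma\rangle&\text{otherwise,}
\end{cases}
\]
with addition modulo $2^s$. Then $g_\delta(X_\kappa)$ represents the successor of $\kappa$ under $\delta$. The words $\langle q,u,u,\sigma\rangle$ are the \emph{triggers} of the rules that begin with $q,\sigma$.

Let $\mathcal X$ be the least family of subsets of $\{0,1\}^n$ with this property: if $X$ contains a trigger of a rule $(q,\sigma;\delta_1,\dots,\delta_r)$, and $g_{\delta_j}(X)\in\mathcal X$ for all $j\in[r]$, then $X\in\mathcal X$. By induction, $\mathcal X$ is closed under supersets. The set $X_\kappa$ contains triggers for exactly the rules that apply to $\kappa$. Hence $X_\kappa\in\mathcal X$ if and only if $\kappa$ is accepting.

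\paragraph{The language.}
A \emph{block} is now a $k$-tuple of variables. Let $\Cr(\x)$ say that the block $\x$ is a crown, and let $E(\x)$ say that $x_1\sqcap\dots\sqcap x_k=\zero$. For a rule $\tau$ as above, let $\alpha_\tau(\x^0,\dots,\x^r)$ say the following.
\begin{itemize}
\item Every point either has the same marker as its cell in all blocks, or has the cells $\hat v,\widehat{g_{\delta_1}(v)},\dots,\widehat{g_{\delta_r}(v)}$ for some word $v$.
\item Every marker is a cell of $\x^0$.
\item For some trigger $v$ of $\tau$, the set $\hat v$ is a cell of $\x^0$.
\end{itemize}
If $\alpha_\tau$ holds, the blocks have diagrams $C(X),C(g_{\delta_1}(X)),\dots,C(g_{\delta_r}(X))$ for some $X$ that contains a trigger of $\tau$. Let $\alpha_0(\x)$ say that $D(\x)=C(X)$ for some $X\subseteq X_{\kappa_0}$.

All these formulas can be written down in polynomial time. A propositional condition on the cell of a point is a term $t$. It holds for all points if $t=\one$, and for some point if $t\neq\zero$. There are $2k-1$ markers. The bits of $v$ can be read directly from $\hat v$. Finally, the graphs of the $g_\delta$, the sets of triggers and the set $X_{\kappa_0}$ have propositional definitions of polynomial size.

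Let $\Gamma_w$ consist of $\B$ and the following relations, with one $R_\tau$ for each rule:
\begin{align*}
R_\tau&:\quad \alpha_\tau(\x^0,\dots,\x^r)\ \vee\ \Big(\bigwedge_{j=0}^r\neg\Cr(\x^j)\ \wedge\ \Big(\bigwedge_{j=1}^rE(\x^j)\to E(\x^0)\Big)\Big),\\
R_0&:\quad \alpha_0(\x)\ \vee\ \big(\neg\Cr(\x)\wedge\neg E(\x)\big),\\
Q&:\quad \neg\Cr(\x)\ \vee\ \OIT(\y).
\end{align*}

\begin{lem}\label{lem:accept}
If $w\in L$, then $\Gamma_w$ pp defines $\OIT$.
\end{lem}
\begin{proof}
Take a tree of rule applications for $\kappa_0$, and one block for each node. Let $\Phi$ impose $R_0$ on the root, and $R_\tau$ on each node and its children, where $\tau$ is the rule used at that node.

To see that $\Phi$ is satisfiable, we describe a diagram by its points. For each marker, take a point that has this cell in all blocks. For each tape position $j$, take a point whose cell in the block of a configuration $\kappa$ is $\hat v$, where $v$ is the word of $X_\kappa$ with third entry $j$. Then the first disjunct of every constraint holds.

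Next we show that the root block is a crown in every solution. Suppose that it is not. Each $\alpha_\tau$ forces all its blocks to be crowns. Going down the tree, we therefore find that no block is a crown and that the second disjunct of every constraint holds. Going up from the leaves, where $r=0$, we find that $E$ holds for all blocks. This contradicts $R_0$.

Now add $Q(\x,\y)$ for the root block $\x$, and quantify all blocks. The result defines $\OIT(\y)$.
\end{proof}

\begin{lem}\label{lem:reject}
If $w\notin L$, then $\Gamma_w\subseteq\Lambda_W$ for $W=\{C(Y)\mid Y\subseteq\{0,1\}^n,\ Y\notin\mathcal X\}$.
\end{lem}
\begin{proof}
Every crown lies above itself, and $\mathcal X$ is closed under supersets. So by Lemma~\ref{lem:code}, a tuple with diagram $C(X)$ lies above a crown from $W$ if and only if $X\notin\mathcal X$. By Lemma~\ref{lem:cells},
\begin{equation}\label{eq:key}
\rho_W(C(X))\text{ satisfies }E\quad\Longleftrightarrow\quad X\in\mathcal X .
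\end{equation}

We know that $\B\subseteq\Lambda_W$. No block of a flat diagram is a crown. Hence $Q$ contains all flat diagrams and lies in $\Lambda_W$. For the same reason, the flat members of $R_\tau$ are the flat diagrams that satisfy $\bigwedge_{j\geq1}E(\x^j)\to E(\x^0)$, and those of $R_0$ are the flat diagrams that satisfy $\neg E$. These are Horn conditions on basic statements, so (C2) holds.

For (C1), let $S$ be in $R_\tau$ or $R_0$. We have to show that $\rho_W(S)$ satisfies the respective Horn condition. There are three cases.
\begin{itemize}
\item $S$ satisfies the second disjunct. By Lemma~\ref{lem:rho}(c), $\rho_W$ changes the truth of $E$ in no block.
\item $S$ satisfies $\alpha_\tau$. The implication follows from \eqref{eq:key} and the definition of $\mathcal X$.
\item $S$ satisfies $\alpha_0$, so $S=C(X)$ with $X\subseteq X_{\kappa_0}$. Since $X_{\kappa_0}\notin\mathcal X$, also $X\notin\mathcal X$. By \eqref{eq:key}, $E$ fails in $\rho_W(S)$.\qedhere
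\end{itemize}
\end{proof}

The two lemmas, Proposition~\ref{prop:tract} and Theorem~\ref{thm:known} give the lower bound.

\begin{thm}\label{thm:lower}
For every $L$ in 2EXPTIME one can compute from $w$, in polynomial time, quantifier-free definitions of a finite set constraint language $\Gamma_w\supseteq\B$ such that
\begin{itemize}
\item if $w\in L$, then $\Csp(\Gamma_w)$ is NP-complete;
\item if $w\notin L$, then $\Csp(\Gamma_w)$ can be solved in quadratic time.
\end{itemize}
\end{thm}

\section{Algorithm for the Meta-Problem}\label{sect:alg}

We now show that Theorem~\ref{thm:lower} is optimal for languages that contain $\B$. The \emph{top} of a non-empty relation is the union of its diagrams. A collection of non-empty relations is \emph{tame} if each relation contains its top, and the tops are all Horn or all bijunctive.

\begin{lem}\label{lem:wild}
Let $\Gamma\supseteq\B$. If the non-empty relations pp definable from $\Gamma$ do not form a tame collection, then $\Gamma$ is NP-hard.
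\end{lem}
\begin{proof}
\emph{Case 1: some non-empty pp definable $P$ does not contain its top $U$.} Take a variable $y_p$ for each $p\in U$, and consider
\[ \exists\x\,\Big(P(\x)\wedge\bigwedge_{p\in U}\Big(\bigwedge_{i\in p}y_p\sqsubseteq x_i\wedge\bigwedge_{i\notin p}y_p\disj x_i\Big)\Big). \]
Each $y_p$ can be non-empty, but not all of them at once. Read ``empty'' as true, and let $B$ be the Boolean relation formed by the truth values of the satisfying tuples. The conjunction of all tuples of $B$ is not in $B$, so $B$ is not Horn.

Since $z\disj z$ defines $\zero$, the language $\B$ pp defines $y=\zero$, $y\neq\zero$, and $(y=\zero\wedge y'=\zero)\to y''=\zero$. Link each $y_p$ by two implications to a fresh variable and quantify the $y_p$. This defines the set of all tuples whose truth values lie in $B$. We can thus simulate the Boolean CSP with $B$, both constants, and $u\wedge v\to w$. The last relation is not dual Horn, bijunctive or affine, so Theorem~\ref{thm:schaefer} applies.

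\emph{Case 2: all these relations contain their tops, some top is not Horn, and some top is not bijunctive.} Call a propositional clause on distinct variables \emph{available} if the set of all its satisfying assignments is the top of a pp definable relation.

Let $U$ be the top of a pp definable $P$, and let $L_1\vee\dots\vee L_m$ be a minimal clause valid in $U$. Let $c=L'_1\vee\dots\vee L'_r$ be a clause on new variables. Suppose that $g\colon[m]\to[r]$ is onto, and that $L'_{g(i)}$ is negative whenever $L_i$ is. We claim that $c$ is available.

Each implication $L_i\to L'_{g(i)}$, required at all points, is an inclusion or a disjointness constraint. Add these to $P(\x)$ and quantify $\x$. All cells that occur in the resulting relation satisfy $c$. Conversely, consider the diagram of all cells that extend a cell of $U$ and satisfy the implications. Its restriction to $\x$ is $U\in P$, because we may make all $L'_j$ true. Its restriction to the new variables contains every satisfying assignment of $c$. Indeed, by minimality there is for each $i$ a cell of $U$ in which $L_i$ is the only true literal of the clause. This proves the claim.

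A top that is not bijunctive has a minimal clause with at least three literals. So $\neg u\vee\neg v\vee\neg w$ is available. A top that is not Horn has a minimal clause with at least two positive literals. So $\neg u\vee v\vee w$ or $v\vee w$ is available. In the latter case consider
\[ (v\vee v')\wedge(w\vee w')\wedge(\neg u\vee\neg v'\vee\neg w'). \]
Every satisfying assignment of one of these clauses extends to the whole formula, and the projection to $u,v,w$ is $\neg u\vee v\vee w$. So this clause is available in both cases.

We reduce from 3SAT with three distinct variables per clause. To \emph{impose} an available clause means to impose a relation that witnesses its availability. Take a variable $z\neq\zero$. For each Boolean variable $x$, take variables $u_x,y_x,y_{\neg x}$, and impose $z\sqsubseteq u_x$ and $\neg u_x\vee y_x\vee y_{\neg x}$. For each clause $l_1\vee l_2\vee l_3$, impose $\neg y_{\neg l_1}\vee\neg y_{\neg l_2}\vee\neg y_{\neg l_3}$.

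In a solution, a point of $z$ lies in $y_x$ or $y_{\neg x}$ for each $x$. Making one such literal true for each $x$ satisfies the 3SAT instance.

Conversely, suppose that the 3SAT instance is satisfiable. Consider the diagram of all cells that satisfy the imposed clauses and the implications $z\to u_x$. It has a cell containing $z$. Each satisfying assignment of an imposed ternary clause, extended by zeros, is also a cell, because it makes at most two of the $y_l$ true. So the diagram restricts to the top of each imposed ternary relation, and is a solution.
\end{proof}

\begin{lem}\label{lem:glue}
Let $\ell\geq2$ and let $V$ be finite. For each non-empty $Y\subseteq V$ with $|Y|\leq2\ell$, let $U_Y$ be a diagram on $Y$. Suppose that $U_Y|_Z=U_Z$ for $Z\subseteq Y$, and that the $U_Y$ are all Horn or all bijunctive. Then there is a diagram $U$ on $V$ with $U|_Y=U_Y$ whenever $|Y|\leq\ell$.
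\end{lem}
\begin{proof}
Let $U$ consist of all $p\subseteq V$ with $p\cap Y\in U_Y$ whenever $|Y|\leq\ell$. We have to extend each $q\in U_Z$ with $|Z|\leq\ell$ to a member of $U$.

In the Horn case, let $p$ be the set of all $v$ that belong to every cell of $U_{Z\cup\{v\}}$ extending $q$. For $|Y|\leq\ell$, the intersection of the cells of $U_{Z\cup Y}$ extending $q$ is again such a cell, and it equals $p\cap(Z\cup Y)$. So $p\in U$.

In the bijunctive case, let $\Sigma$ be the set of clauses with at most two literals that are valid in some $U_Y$. Each $U_Y$ is defined by the clauses of $\Sigma$ on $Y$. A resolution step involves at most three variables, so $\Sigma$ is closed under resolution. Hence a partial assignment that violates no clause extends to any further variable: otherwise it would violate the resolvent of two clauses that exclude the two values. In this way we extend $q$ to $V$.
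\end{proof}

\begin{lem}\label{lem:tame}
Let $\Gamma$ be finite, with arities at most $k\geq2$. If the non-empty pp definable relations of arity at most $2k$ form a tame collection, then $\Csp(\Gamma)$ is in P.
\end{lem}
\begin{proof}
For each non-empty set $Y$ of at most $2k$ variables, let $P_Y$ be the set of diagrams on $Y$ that satisfy the constraints within $Y$. For $Z\subseteq Y$, repeatedly delete members of $P_Y$ whose restriction is not in $P_Z$, and members of $P_Z$ without an extension in $P_Y$. This takes polynomial time, loses no solution, and keeps all $P_Y$ pp definable. Reject if some $P_Y$ becomes empty. Otherwise the tops of the $P_Y$ satisfy the assumptions of Lemma~\ref{lem:glue} for $\ell=k$, and the resulting diagram is a solution.
\end{proof}

There are triply exponentially many relations of arity $2k$, so we cannot afford to inspect them all. It suffices to inspect one relation for each pair of diagrams.

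\begin{prop}\label{prop:upper}
There is a doubly exponential time algorithm that, given a finite $\Gamma\supseteq\B$, correctly reports that $\Csp(\Gamma)$ is in P or that it is NP-complete.
\end{prop}
\begin{proof}
Let $k$ be the largest arity. For $n\leq4k$ and diagrams $S,T$ on $[n]$, let $P_{S,T}$ be the intersection of the relations of $\Gamma$ that contain $S$ and $T$. If there are none, it is the full relation. For all $h\colon[m]\to[n]$ with $m,n\leq4k$, repeat the following steps until nothing changes.
\begin{itemize}
\item Delete from $P_{S,T}$ every $U$ with $U^h\notin P_{S^h,T^h}$.
\item Delete from $P_{S^h,T^h}$ every diagram not of the form $U^h$ with $U\in P_{S,T}$.
\end{itemize}
There are $2^{2^{O(k)}}$ diagrams involved, so this takes doubly exponential time. Throughout, $P_{S,T}$ is pp definable and contains $S$ and $T$. If the final collection is not tame, report NP-completeness. This is correct by Lemma~\ref{lem:wild} and Theorem~\ref{thm:known}.

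Otherwise report membership in P. To justify this, let $S*T$ be the top of $P_{S,T}$. Then $S*T$ includes $S\cup T$ and belongs to every relation of $\Gamma$ that contains $S$ and $T$. Moreover, $(S*T)^h=S^h*T^h$.

We claim that every pp definable $P$ of arity at most $2k$ is closed under $*$. Write $P=\{S^h\mid S\text{ solves }\Phi\}$, and let $S,T$ solve $\Phi$. Apply Lemma~\ref{lem:glue} with $\ell=2k$ to the diagrams $S|_Y*T|_Y$. The resulting $U$ satisfies $U^g=S^g*T^g$ for every tuple $g$ of at most $2k$ variables. So $U$ solves $\Phi$, and $S^h*T^h=U^h\in P$.

If $P$ is non-empty, combining all its members with $*$ gives a member that includes all others. So $P$ contains its top $U$. Since $U\subseteq U*U\in P$, we have $U=U*U$. Thus $U$ is also the top of $P_{U,U}$, and Lemma~\ref{lem:tame} applies.
\end{proof}

Since 2EXPTIME is closed under complement, Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper} yield our main result.

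\begin{thm}\label{thm:main}
Assume $\mathrm P\neq\mathrm{NP}$. For finite set constraint languages $\Gamma\supseteq\B$ given by quantifier-free formulas, deciding whether $\Csp(\Gamma)$ is in P is 2EXPTIME-complete.
\end{thm}

Finally, we return to $\EI$. The operation $ei$ of~\cite{BH} is the composition of two maps. The map $i$ places two sets on disjoint copies of $\mathbb N$, so it acts on diagrams as union. The map $e$ sends a set to the set of its finite non-empty subsets, so it closes a diagram under intersections. Write $\operatorname{cl}$ for this closure. Then $R\in\EI$ if and only if $\operatorname{cl}(S\cup T)\in R$ for all $S,T\in R$.

\begin{thm}\label{thm:unique}
A set constraint language $\Gamma$ that contains $\B$, $x=\one$ and $x\sqcap y\sqsubseteq z$ is contained in $\EI$ or NP-hard. Whether a quantifier-free formula defines a relation from $\EI$ can be decided in polynomial space.
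\end{thm}
\begin{proof}
Suppose that $\Gamma$ is not NP-hard. The top of $x\sqcap y\sqsubseteq z$ is not bijunctive. By Lemma~\ref{lem:wild}, every non-empty pp definable relation therefore contains its top, and this top is Horn.

Let $S,T\in R\in\Gamma$ and $K=\operatorname{cl}(S\cup T)$. The given relations pp define each Horn clause, required at all points. So the relation ``$R(\x)$ and $D(\x)\subseteq K$'' is pp definable. Its top is Horn and lies between $S\cup T$ and $K$. Hence the top is $K$, and $K\in R$.

For the second statement, suppose that $S$ and $T$ satisfy a formula in $n$ variables and $K=\operatorname{cl}(S\cup T)$ does not. In each of $S$ and $T$, keep one cell, and one witnessing cell for each equation that fails there. For each equation that fails in $K$, also keep at most $n+1$ cells whose intersection witnesses the failure. Discarding the other cells changes the truth value of no equation in $S$, $T$ or $K$. So it suffices to search through diagrams $S,T$ of polynomial size, for which the cells of $K$ can be enumerated in polynomial space.
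\end{proof}

\section{Concluding Remarks}

Unless $\mathrm P=\mathrm{NP}$, the language $\EI$ is the only maximal tractable language that contains the six relations of Theorem~\ref{thm:unique}. Without $x\sqcap y\sqsubseteq z$ there are continuum many, and recognizing their finite sublanguages is 2EXPTIME-complete. Our lower bound applies to the unrestricted meta-problem as well. Our upper bound needs $\B$, and we do not know whether the unrestricted problem is decidable.

Diagrams also answer a question from Section~5 of~\cite{BH}: is every relation preserved by $e$ and $i$ Horn-Horn? It is not. A Horn-Horn formula true in $S$ is true in every diagram between $S$ and $\operatorname{cl}(S)$, because each of its true literals stays true. Let $S$ consist of the two-element subsets of $[3]$. The relation $\{S,\operatorname{cl}(S)\}$ is preserved by $e$ and $i$, but it omits $S\cup\{\emptyset\}$.

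\end{document}
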